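# Moderate deviation principle for threshold autoregression without a noise density

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\frac12<\alpha<1$, we study the moderate deviation principle (MDP) for
$$S_n^\alpha=\frac1{n^\alpha}\sum_{i=1}^nH(X_{i-1}),\qquad n\ge1,$$
where $H$ is piecewise Lipschitz and $(X_n)$ is a threshold autoregression of any order whose regimes contract a common norm. The noise has an exponential moment but need not have a density, so the chain may be neither irreducible nor Feller.

Suppose that every regime has full order, and that the noise either is not purely atomic or has only sufficiently small atoms. Then, for all thresholds, there are finitely many ergodic invariant measures, convergence is exponential up to a period, and the MDP holds under each of these measures. Without these two restrictions, the same is true for $H$ jumping only at the thresholds, after any common shift of the thresholds outside a set of Hausdorff dimension zero. An example shows that exceptions occur. The main tools are an entropy estimate and a coupling whose separation probabilities are summed by stationarity.

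## 1. Introduction and discussion

Let $(X_n)_{n\ge0}$ be a Markov chain in $\mathbb R^d$ with transition operator $P$ and an ergodic invariant measure $\mu$. Let $H:\mathbb R^d\to\mathbb R^p$ satisfy $\mu(H)=0$, and put $S_n=\sum_{i=1}^nH(X_{i-1})$. We say that $S_n^\alpha=n^{-\alpha}S_n$ obeys the MDP if it satisfies the large deviation principle with rate of speed $n^{-(2\alpha-1)}$ and rate function
$$I(y)=\sup_\lambda\Big[\langle\lambda,y\rangle-\tfrac12\langle\lambda,B\lambda\rangle\Big],\qquad B=\lim_{n\to\infty}\frac1nE_\mu S_nS_n^*.\tag{1.1}$$

For a recursion $X_n=f(X_{n-1},\xi_n)$ with i.i.d. noise, there are two usual routes to the MDP. The first uses regularity of the noise. A density yields irreducibility and mixing, and general theorems then apply (de Acosta and Chen [1], Merlevède, Peligrad and Rio [17]).

The second uses regularity of $f$. Delyon, Juditsky and Liptser [6] proved the MDP for contracting $f$ and Lipschitz $H$, asking nothing of the noise but an exponential moment. They also consider
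$$X_n=X_{n-1}-m\operatorname{sign}X_{n-1}+\xi_n,$$
where their general scheme cannot be fully verified. There they treat the single function $H=\operatorname{sign}$ through a special identity.

In this paper we ask what happens when both kinds of regularity are absent. We work with a standard discontinuous model of time series analysis, the threshold autoregression of Tong and Lim [23]. A simple instance is
$$X_n=aX_{n-1}-m\operatorname{sign}X_{n-1}+\xi_n,\qquad0<|a|<1.$$
The classical ergodic theory of this model assumes a noise density (Petruccelli and Woolford [20], Chan and Tong [5], An and Huang [2]). Recent work with binary noise, such as Khomidov [15], concerns continuous maps.

Without noise, one obtains a piecewise contraction. Such maps are typically asymptotically periodic (Brémont [4], Nogueira, Pires and Rosales [18], Jain and Liverani [12]). For exceptional parameters they carry irrational rotations (see Laurent and Nogueira [16]).

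The difficulty can be seen from two trajectories driven by the same noise. They approach each other at a rate $\varrho^n$ until a threshold falls between them. The obvious bound for the probability of this at time $n$ is the concentration function of the noise at scale $\varrho^n$. These bounds are not summable if the noise has an atom, and need not be summable for a continuous law. In the related setting of contractions with place-dependent probabilities, a loss of summability can destroy uniqueness of the invariant measure (Bramson and Kalikow [3], Stenflo [22]).

We show that for contracting regimes of full order no such summability is needed. The MDP can fail only if the noise is purely atomic and has a large atom.

The proof has three steps.

1. The state carries a bounded amount of information about the last innovation. This forces a typical stationary trajectory to have nearby "twins" whose laws are dominated by the stationary law.
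2. If a threshold separates two twins, one of them is at a distance from it *comparable* to their mutual distance. By stationarity, the probabilities of these events have a small sum, whatever the regularity of the invariant measure.
3. An entropy argument converts the survival of twins into an exponential bound for visits near hyperplanes.

The information used in step 1 is a version of Furstenberg's entropy. For random homeomorphisms, Hölder regularity of stationary measures is due to Gorodetski, Kleptsyn and Monakov [9]. We pass from the exponential bound to the MDP by oscillation seminorms, in the spirit of Keller [14] and Saussol [21], and by Nagaev's spectral method (see Hennion and Hervé [11]). The idea of counting itineraries while varying a parameter, used for Theorem 2.2, comes from the deterministic theory.

## 2. Formulation of main result

We consider the recursion
$$Y_n=b_i+\sum_{k=1}^da_{ik}Y_{n-k}+\sigma_i\xi_n\quad\text{if }w(X_{n-1})=i,\qquad X_n=(Y_n,\dots,Y_{n-d+1})^*.\tag{2.1}$$
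Here $(\xi_n)$ are i.i.d. real random variables with law $\nu$, and $\sigma_i\ne0$.

The regime $w(x)\in\{1,\dots,N\}$ is an arbitrary function of the signs of $\ell_j(x)-c_j$, $j=1,\dots,J$, where the $\ell_j$ are nonzero linear forms. The hyperplanes $\{\ell_j=c_j\}$ are the *thresholds*, and $\Gamma$ is their union. Let $A_i$ be the companion matrix with first row $(a_{i1},\dots,a_{id})$.

**Assumption 2.1.** For some norm on $\mathbb R^d$ and some $\varrho\in(0,1)$, $\|A_i\|\le\varrho$ for all $i$.

This holds, for instance, under the classical condition $\max_i\sum_k|a_{ik}|<1$.

**Assumption 2.2.** $Ee^{\delta|\xi_1|}<\infty$ for some $\delta>0$.

**Assumption 2.3.** $a_{id}\ne0$ for all $i$.

Write $\Pi^r$ for the closed $r$-neighbourhood of a hyperplane $\Pi$. A Borel function of at most linear growth is called *piecewise Lipschitz* if it is Lipschitz on each component of the complement of finitely many hyperplanes.

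**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. There is $\varepsilon_0>0$, depending only on $(a_{ik})$, $(\sigma_i)$ and $J$, with the following property. Suppose that*

*(a) $\nu$ is not purely atomic, or*

*(b) $\nu\{y\}\le\varepsilon_0$ for all $y$.*

*Then, for all intercepts and thresholds:*

*1) The chain has at least one, and only finitely many, ergodic invariant measures. For some $C,\kappa>0$, each of them satisfies $\mu(\Pi^r)\le Cr^\kappa$ for all hyperplanes $\Pi$ and all $r>0$.*

*2) There are an integer $q\ge1$ and $\theta<1$ such that, for every piecewise Lipschitz $H$ and every $x$, the sequence $P^{qn}H(x)$ converges with error $O(\theta^n)$.*

*3) Let $\mu$ be an ergodic invariant measure and let $H$ be piecewise Lipschitz with $\mu(H)=0$. Then the limit $B$ exists, and for $X_0\sim\mu$ the family $S^\alpha_n$ obeys the MDP with rate function (1.1), for every $\alpha\in(\frac12,1)$. If $\mu$ is the only invariant measure, this holds for every initial point as well.*

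**Remark 1.** Condition (b) places no restriction on the positions of the atoms. It covers the uniform law on any sufficiently large finite set, such as a sample of distinct residuals. The constant $\varepsilon_0$ given by the proof is very small, and the proof gives no explicit $\theta$.

We next drop Assumption 2.3 and conditions (a), (b).

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, and replace each $c_j$ by $c_j+t$. For all $t\in\mathbb R$ outside a set of Hausdorff dimension zero, statements 1)–3) hold, with the hyperplanes in 1) and in the definition of a piecewise Lipschitz function restricted to the thresholds.*

**Remark 2.** In both theorems the invariant measure is unique if $\nu$ has support $\mathbb R$ (Section 3.3). Section 6 shows that neither the alternative (a)/(b) nor the exceptional set can be omitted. The boundary case $\varrho=1$, which includes the sign recursion of [6], is not treated here.

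## 3. Preliminaries

Let $e_i=(\sigma_i,0,\dots,0)^*$ and $\mathbf b_i=(b_i,0,\dots,0)^*$. Scale the norm so that $\|e_i\|\le1$. Distances, balls and norms of linear forms refer to this norm. With $w_n=w(X_{n-1})$,
$$X_n=A_{w_n}X_{n-1}+\mathbf b_{w_n}+\xi_ne_{w_n}.\tag{3.1}$$
Put $A_{k,n}=A_{w_n}\cdots A_{w_{k+1}}$, and call $(w_1,\dots,w_n)$ the *itinerary*.

Iterating (3.1) along a prescribed word $\mathbf i$ of regimes gives a map $x\mapsto A_{\mathbf i}x+\zeta_{\mathbf i}$, where $\zeta_{\mathbf i}$ is an affine function of the noise.

### 3.1. (SB) condition

Let $\mathcal H$ be a family of hyperplanes that contains the thresholds. It satisfies the *small ball condition* if, for some $C$ and $\theta<1$,
$$P_x\big(X_n\in\Pi^{\varrho^n}\big)\le C\theta^n,\qquad n\ge0,\quad\|x\|\le n^2,\quad\Pi\in\mathcal H.\tag{SB}$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, (SB) implies statements 1)–3), with all hyperplanes taken from $\mathcal H$.*

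The rest of this section proves the proposition. Sections 4 and 5 verify (SB).

### 3.2. Spectral gap

We may assume $\theta\ge\varrho^2$. For small $\delta>0$, set
$$v(x)=\delta(1+\|x\|),\qquad V(x)=e^{\delta\|x\|/(1-\varrho)},\qquad G_n=\exp\sum_{k<n}v(X_k).$$
Since $\|X_1\|\le\varrho\|X_0\|+C+|\xi_1|$, we have $e^{2v}PV^2\le\Lambda V^2$, where $\Lambda\to1$ as $\delta\to0$. Fix $\delta$ so that $\vartheta=(\Lambda\theta)^{1/2}<1$. Then
$$e^vPV\le CV,\qquad PV\le\tfrac12V+C,\qquad PV^2\le\tfrac12V^2+C.$$
In particular, $\mu(V^2)<\infty$ for every invariant probability measure $\mu$.

The quantity $\theta^nV(x)$ is bounded below when $\|x\|>n^2$. So (SB) gives, for all $x$,
$$P_x(X_n\in\Pi^{\varrho^n})\le C\theta^nV(x).\tag{3.2}$$
Also $E_xG_n^2V^2(X_n)\le\Lambda^nV^2(x)$. By the Cauchy–Schwarz inequality,
$$E_xG_nV(X_n)\big[\varrho^n+\mathbf 1\{X_n\in\Pi^{\varrho^n}\}\big]\le C\vartheta^nV^2(x).\tag{3.3}$$

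Let $\operatorname{osc}_ng(y)$ be the oscillation of $g$ on the open ball with centre $y$ and radius $\varrho^n$. It is lower semicontinuous in $y$. For complex Borel functions, define
$$|g|_V=\sup\frac{|g|}V,\qquad[g]=\sup_{x,n}\frac{E_xG_n\operatorname{osc}_ng(X_n)}{\vartheta^nV^2(x)}.$$
Let $\mathscr B$ be the space with norm $|g|_V+[g]$. It is complete by Fatou's lemma. By (3.3), it contains $V$ and all functions that are piecewise Lipschitz relative to $\mathcal H$.

**Lemma 3.1.** *On $\mathscr B$, the operator $P$ is power bounded and has essential spectral radius less than one.*

*Proof.* A ball that misses $\Gamma$ is moved by a single affine contraction. Hence
$$e^v\operatorname{osc}_nPg\le e^vP(\operatorname{osc}_{n+1}g)+C|g|_VV\mathbf 1\{\operatorname{dist}(\cdot,\Gamma)\le\varrho^n\}.$$
By (3.3),
$$E_xG_{n+1}\operatorname{osc}_nPg(X_n)\le\vartheta^nV^2(x)\big(\vartheta[g]+C|g|_V\big).\tag{3.4}$$
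Thus $[Pg]\le\vartheta[g]+C|g|_V$. Together with the drift inequality for $V$, this gives
$$|P^ng|_V\le C|g|_V,\qquad[P^ng]\le\vartheta^n[g]+C|g|_V.\tag{3.5}$$

Fix $\varepsilon>0$ and let $g$ range over the unit ball of $\mathscr B$. For $R$ and $m$ large, $|P^mg|\le\varepsilon V$ outside the ball of radius $R$. For $x,x'$ inside that ball with $\|x-x'\|<1$, driving both trajectories by the same noise gives
$$|P^mg(x)-P^mg(x')|\le\vartheta^mV^2(x)+C_R\,\Delta(x,x')^{1/2}.$$
Here $\Delta(x,x')$ is the probability that the two itineraries of length $m$ differ. Increase $m$ so that the first term is at most $\varepsilon$.

The itinerary is determined by finitely many signs of the form $\operatorname{sign}(\ell_jA_{\mathbf i}x+\ell_j\zeta_{\mathbf i}-c_j)$. By Helly's selection theorem, the functions $\operatorname{sign}(u+\cdot)$, $u\in\mathbb R$, are totally bounded in $L^1$ of any probability measure. So the pseudometric $\Delta$ is totally bounded.

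It follows that the functions $P^mg$ contain a finite $C\varepsilon$-net for $|\cdot|_V$. By (3.5), the functions $P^{2m}g$ then have a finite net of radius $C(\varepsilon+\vartheta^m)$ in $\mathscr B$, with $C$ independent of $\varepsilon$ and $m$. Make this radius less than one. By Nussbaum's formula [19], an operator that maps the unit ball into finitely many balls of radius $r$ has essential spectral radius at most $r$. ∎

Consequently, in operator norm,
$$P^n=\sum_j\omega_j^n\pi_j+O(\theta_1^n),\qquad\theta_1<1.\tag{3.6}$$
The sum is finite, the $\omega_j$ are distinct numbers of modulus one with $\omega_1=1$, and the $\pi_j$ are projections of finite rank.

### 3.3. Ergodic property

The Cesàro averages of $P^n(x,\cdot)$ are tight. By (3.6), they converge weakly to a probability measure $\mu_x$. By (3.2) and the Markov property,
$$\mu_x\{\operatorname{dist}(\cdot,\Gamma)<\varrho^k\}\le C\theta^kV(x),$$
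so $\mu_x(\Gamma)=0$. For bounded continuous $g$, the function $Pg$ is continuous off $\Gamma$. Therefore $\mu_x$ is invariant.

Every invariant measure $\mu$ satisfies $\mu=\mu\pi_1$ on $\mathscr B$. Distinct ergodic measures are linearly independent, so there are finitely many. Integrating (3.2) against $\mu$ completes the proof of 1).

For $g\in\mathscr B$ and invariant $\mu$, we have $\mu(\operatorname{osc}_ng)\le\vartheta^n[g]\mu(V^2)$. So $g$ is continuous $\mu$-a.e., and by uniform integrability
$$\pi_1g(x)=\mu_x(g).\tag{3.7}$$

Let $\mu$ be ergodic, and let $\mathscr B_\mu$ be the quotient of $\mathscr B$ by the functions vanishing $\mu$-a.e. The decomposition (3.6) passes to $\mathscr B_\mu$.

Suppose $Pg=\omega g$ in $\mathscr B_\mu$, with $g\ne0$ and $|\omega|=1$. Then $E_\mu|g(X_1)-\omega g(X_0)|^2=0$. By ergodicity, $|g|$ is a.e. constant and $\omega$ is a simple eigenvalue. Moreover, $g^k$ agrees a.e. with a Lipschitz function of $g$, so it belongs to $\mathscr B_\mu$ and has eigenvalue $\omega^k$. Since there are finitely many $\omega_j$, the number $\omega$ is a root of unity.

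An eigenfunction in $\mathscr B$ with $|\omega|=1$ satisfies $|g(x)|\le\mu_x(|g|)$ by (3.7). It is therefore nonzero in some $\mathscr B_\mu$. So all the $\omega_j$ are roots of unity, and (3.6) gives 2). If the invariant measure is unique, the $\omega_j$ are also simple on $\mathscr B$.

To justify Remark 2, let $\mu$ be ergodic. By 1) and the Borel–Cantelli lemma, $\inf_n\varrho^{-n}\operatorname{dist}(X_n,\Gamma)>0$ almost surely under $\mu$. Hence there is a ball such that, with positive probability, all trajectories from it have empirical measures converging to $\mu$. If $\nu$ has full support, every ergodic measure charges this ball, and so equals $\mu$.

### 3.4. The MDP

For $z\in\mathbb C^p$, put $P_zg=e^{\langle z,H\rangle}Pg$. Then $P_z^n1(x)=E_xe^{\langle z,S_n\rangle}$. Let $\Gamma'$ be the union of the hyperplanes associated with $H$. For small $|z|$,
$$|e^{\langle z,H\rangle}|\le Ce^v,\qquad\operatorname{osc}_ne^{\langle z,H\rangle}\le Ce^v\big[\varrho^n+\mathbf 1\{\operatorname{dist}(\cdot,\Gamma')\le\varrho^n\}\big].$$
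By (3.3), (3.4) and $e^vPV\le CV$, these two estimates give a uniform bound on the norm of $P_z$. By Cauchy's formula they pass to the Taylor coefficients in $z$. Thus $z\mapsto P_z$ is analytic near zero.

We work on $\mathscr B_\mu$ with initial law $\mu$. In the case of uniqueness we may also work on $\mathscr B$ with any initial point. Perturbation theory for simple eigenvalues [13] gives, uniformly for small $|z|$,
$$Ee^{\langle z,S_n\rangle}=\sum_j\lambda_j(z)^n\chi_j(z)+O(\theta_2^n),\qquad\theta_2<1.\tag{3.8}$$
All terms are analytic, $\lambda_j(0)=\omega_j$, $\chi_1(0)=1$, and $\chi_j(0)=0$ for $j\ne1$.

In the stationary case, for $j\ne1$ we have $\pi_j1=0$ and $\mu\pi_j=0$. With $\pi_j(z)$ the perturbed projection, it follows that
$$\chi_j(z)=\mu\big((\pi_j(z)-\pi_j)^21\big)=O(|z|^2).$$
Differentiating (3.8) at zero now gives $\nabla\lambda_1(0)=0$ and $E_\mu S_nS_n^*=n\nabla^2\lambda_1(0)+O(1)$. So $B$ exists and
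$$\log\lambda_1(z)=\tfrac12\langle z,Bz\rangle+O(|z|^3).$$

Let $z$ be real and small, and let $g$ be an eigenfunction for $\lambda_j(z)$. Then
$$0<|\lambda_j(z)|^n\mu(|g|)\le|g|_V\,\mu(P_z^nV).$$
Hence the series $\sum_ns^n\mu(P_z^nV)$, whose coefficients are positive, has radius of convergence $1/\max_j|\lambda_j(z)|$. By Pringsheim's theorem this maximum belongs to the spectrum of $P_z$, so it equals $\lambda_1(z)$.

Taking $z=n^{\alpha-1}\lambda$ in (3.8), we obtain
$$\frac1{n^{2\alpha-1}}\log E\exp\big(n^{2\alpha-1}\langle\lambda,S_n^\alpha\rangle\big)\to\tfrac12\langle\lambda,B\lambda\rangle,\qquad\lambda\in\mathbb R^p.$$
The limit is finite and differentiable, so the Gärtner–Ellis theorem [7] gives 3). Proposition 3.1 is proved. ∎

## 4. The proof of Theorem 2.1

We verify (SB) for the family of all hyperplanes. The symbols $\mathsf H$, $\mathsf I$ and $\mathsf D$ denote entropy, mutual information and relative entropy. The facts we use about them are listed in the Appendix.

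By Assumption 2.3, the matrices $A_i$ are invertible. By the companion form, the vectors $A_{n-i,n}e_{w_{n-i}}$, $0\le i<d$, form a triangular basis. There are finitely many such bases. So, for some $c_0>0$, all regime sequences and all linear forms $\ell$,
$$\max_{0\le i<d}|\ell A_{n-i,n}e_{w_{n-i}}|\ge2c_0\|\ell\|.\tag{4.1}$$

In this section, constants depend only on $(a_{ik})$, $(\sigma_i)$ and $J$, and in case (a) also on $\nu$.

### 4.1. A stationary limit

Since the chain need not be Feller, we relax the regime rule on $\Gamma$. A *relaxed solution* is a stationary process $(X_k,w_k,\xi_k)_{k\in\mathbb Z}$ such that:

- (3.1) holds and $E\|X_0\|<\infty$;
- $w_k=w(X_{k-1})$ whenever $X_{k-1}\notin\Gamma$;
- $\xi_k$ has law $\nu$ and is independent of $(X_i,\xi_i,w_{i+1})_{i<k}$.

We write $\xi_{(k,n]}=(\xi_{k+1},\dots,\xi_n)$, and similarly for other sequences.

**Lemma 4.1.** *If (SB) fails, there are a relaxed solution and a random hyperplane $\Pi\ni X_0$ such that*
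$$\mathsf I(\xi_{(-L,0]};\Pi)\le\mathsf H(w_{(-L,0]}\mid\xi_{(-L,0]}),\qquad L\ge1.\tag{4.2}$$

*Proof.* Along a sequence $n\to\infty$, there are initial points with $\|x_n\|\le n^2$ and hyperplanes $\Pi_n$ for which the event $\{X_n\in\Pi_n^{\varrho^n}\}$ has probability $e^{-o(n)}$. Let $Q$ be the law of $\xi_{(0,n]}$ conditioned on this event. Then $\mathsf D(Q\|\nu^{\otimes n})=o(n)$.

Put $\mathscr G_k=\sigma(w_{(k,n]},\xi_{(k,n]})$. The state $X_n$ is the image of $X_k$ under a $\mathscr G_k$-measurable invertible affine map. Let $\Pi_{k,n}$ be the preimage of $\Pi_n$ under this map. Under $Q$,
$$\operatorname{dist}(X_k,\Pi_{k,n})\le\varrho^n\max_i\|A_i^{-1}\|^{n-k}.$$
Let $n'=\lfloor\beta n\rfloor$, with $\beta\in(0,\frac12)$ so small that this bound tends to zero uniformly in $k\in(n-n',n]$.

Choose $k$ uniformly in this range, and consider the process shifted by $k$ together with $\Pi_{k,n}$. The entropy inequality and Assumption 2.2 give $E_Q\sum_{i\le n}|\xi_i|=O(n)$. Hence $E_Q\sum_{n/2\le i\le n}\|X_i\|=O(n)$, and the shifted laws are tight. Take a weak limit.

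The limit process is stationary, $E\|X_0\|<\infty$, and the limit hyperplane $\Pi$ contains $X_0$. Equation (3.1) and the relaxed regime rule are closed conditions, so they persist.

By the forward chain rule and Pinsker's inequality, the conditional law of $\xi_k$ given $\xi_{(0,k-1]}$ is within $o(1)$ of $\nu$ in total variation, on average. The variables $(X_i,w_{i+1})_{i<k}$ are functions of $\xi_{(0,k-1]}$. This gives the required independence in the limit.

For (4.2), we apply the chain rule backwards. Under $Q$, set
$$\Delta_k=\mathsf D\big(\operatorname{law}\xi_{(k,n]}\,\|\,\nu^{\otimes(n-k)}\big)-\mathsf H(w_{(k,n]}\mid\xi_{(k,n]}).$$
This is the relative entropy of $(w,\xi)_{(k,n]}$ with respect to the product of counting measure and $\nu^{\otimes(n-k)}$. It satisfies $-(n-k)\log N\le\Delta_k\le o(n)$, uniformly in $k$. Conditioning on $\mathscr G_k$, we get
$$\Delta_{k-L}-\Delta_k\ge\mathsf D\big(\operatorname{law}(\xi_{(k-L,k]},\Pi_{k,n})\,\|\,\nu^{\otimes L}\otimes\operatorname{law}\Pi_{k,n}\big)-\mathsf H(w_{(k-L,k]}\mid\xi_{(k-L,k]}).$$
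The sum of the left sides over $k\in(n-n',n]$ telescopes and is at most $L\,o(n)+L^2\log N$. The right side is a convex, lower semicontinuous function of the joint law. Dividing by $n'$ and passing to the limit gives (4.2). ∎

Fix this relaxed solution. Let $\mu$ be the law of $X_0$, and put
$$\gamma(r)=\sup_{\Pi'}\mu\big((\Pi')^r\big),$$
where the supremum is over all hyperplanes. Note that $\gamma(kr)\le k\gamma(r)$ for positive integers $k$.

### 4.2. Twins

**Lemma 4.2.** *There is a constant $M$ with the following property. Let $\varepsilon>0$, and in case (b) let $\varepsilon_0$ be small enough in terms of $\varepsilon$ and the constants. Then there is $h>0$ with $\gamma(h)\le\varepsilon$. There are also an event $W_k$ and a random variable $t_k$, given by fixed functions of $(X_k,w_k,\xi_k)$, such that*
$$P(W_k)\ge1-\frac1{8d},\qquad\frac h2\le|t_k|\le h,\qquad P(W_k,\ X_k+t_ke_{w_k}\in\cdot\,)\le M\mu.\tag{4.3}$$

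*Proof. Step 1: bounded information.* Let $\bar x$ be the dyadic cube of side $2^{-n}$ containing $x$. Given $\bar X_1$ and $\xi_1$, the cube $\bar X_0$ takes a bounded number of values, uniformly in $n$, because the $A_i$ are invertible. By stationarity and independence, $\mathsf H(\bar X_1)=\mathsf H(\bar X_0\mid\xi_1)<\infty$. Therefore
$$\mathsf I(\bar X_1;\xi_1)=\mathsf H(\bar X_0\mid\xi_1)-\mathsf H(\bar X_1\mid\xi_1)\le\mathsf H(\bar X_0\mid\bar X_1,\xi_1)\le C.$$
Adding $w_1$ costs at most $\log N$. Letting $n\to\infty$, we get $\mathsf I((X_1,w_1);\xi_1)\le I_0$ for a constant $I_0>0$.

Define $T_y(x,i)=(x+ye_i,i)$ and $Z_k=T_{-\xi_k}(X_k,w_k)$. Then $Z_k$ is independent of $\xi_k$. Let $\eta_y$ be the law of $T_yZ_k$, and let $\bar\mu$ be the law of $(X_k,w_k)$. The information bound reads
$$\int\mathsf D(\eta_y\|\bar\mu)\,\nu(dy)\le I_0.$$
For a constant $\beta\in(0,\frac12]$ chosen below, put $\Xi=\{y:\mathsf D(\eta_y\|\bar\mu)\le I_0/\beta\}$. Then $\nu(\Xi^c)\le\beta$.

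Let $\delta_0=1/(24d)$. There is a constant $M_0$, depending on $\beta$, such that for $y\in\Xi$ the set
$$U_y=\{\delta_0\le d\eta_y/d\bar\mu\le M_0\}$$
has $\eta_y(U_y)\ge1-2\delta_0$. This follows from Markov's inequality, since $\int\log^+(d\eta_y/d\bar\mu)\,d\eta_y\le I_0/\beta+1$. Put $K=\lceil M_0/\delta_0\rceil$.

*Step 2: the choice of scale.* We find $2^K$ distinct points of $\Xi$ in an interval whose length $h_0$ satisfies $\gamma(h_0)\le\varepsilon$.

In case (a), take $\beta$ smaller than the mass of the continuous part of $\nu$. Then $\Xi$ is uncountable, so it suffices to show $\gamma(0+)=0$.

Almost surely, some $d$ consecutive innovations before time $0$ are not atoms of $\nu$. Fix their position and the regimes from there to time $0$; there are countably many choices. By (4.1) and invertibility, any nonzero form $\ell(X_0)$ then has a nonzero coefficient on one of these innovations. So $\mu$ charges no hyperplane, and $\gamma(0+)=0$ follows by compactness.

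In case (b), put $\omega(r)=\sup_y\nu(\Xi\cap[y,y+r])$. Let $\|\ell\|=1$, and let $\mathbf i$ be a word of length $d$. In $\ell(A_{\mathbf i}X_0+\zeta_{\mathbf i})$, some $\xi_k$ has a coefficient of modulus at least $2c_0$, and $\|\ell A_{\mathbf i}\|$ is bounded below.

To bound the probability that this variable lies in a given interval of length $2r$, integrate first over $\xi_k$ when $\xi_k\in\Xi$, and first over $X_0$ otherwise. Summing over the words gives
$$\gamma(r)\le C_1\omega(r)+C_1\beta\gamma(r),$$
with $C_1\ge1$ independent of $\beta$. Take $\beta=1/(2C_1)$. Then $\gamma\le2C_1\omega$.

Now $\omega(0+)\le\varepsilon_0$, $\omega(\infty)\ge\frac12$ and $\omega(2r)\le2\omega(r)$. For small $\varepsilon_0$, there is thus an $h_0$ with
$$2^K\varepsilon_0<\omega(h_0)\le2^{K+1}\varepsilon_0.$$
The first inequality supplies the points. The second gives $\gamma(h_0)\le2^{K+2}C_1\varepsilon_0\le\varepsilon$.

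*Step 3: overlap at one scale.* Let $h_1$ be the diameter of these $2^K$ points. Keep the more populated closed half of their convex hull, and let $y_1$ be the opposite endpoint. Repeat with the points kept. This yields $y_1,\dots,y_K\in\Xi$ and $0<h_i\le h_0$ with
$$h_i/2\le|y_i-y_j|\le h_i\qquad\text{for }j>i.$$

The sets $U_{y_i}\setminus\bigcup_{j>i}U_{y_j}$ are disjoint. One of them therefore has $\bar\mu$-measure at most $1/K$, and so $\eta_{y_i}$-measure at most $\delta_0$. Fix this $i$ and put $h=h_i$.

Let $W_k$ be the event that $T_{y_i}Z_k\in U_{y_i}\cap U_{y_j}$ for some $j>i$. Then $P(W_k)\ge1-3\delta_0$. On $W_k$, set $t_k=y_i-y_j$ for the first such $j$; elsewhere set $t_k=h$.

On $U_{y_i}\cap U_{y_j}$ we have $\eta_{y_i}\le(M_0/\delta_0)\eta_{y_j}$. Applying $T_{-y_j}$ and summing over $j$ gives
$$P(W_k,\ T_{t_k}Z_k\in\cdot\,)\le M\eta_0,\qquad M=KM_0/\delta_0.$$
Applying the independent shift $T_{\xi_k}$ gives (4.3). ∎

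### 4.3. Twins are rarely separated

Let $\Omega_0$ be the event that $W_{-i}$ occurs and $\operatorname{dist}(X_{-i},\Gamma)>h$ for all $0\le i<d$. Then $P(\Omega_0)\ge\frac78-dJ\varepsilon$. Define $d$ twins by
$$X_k^i=X_k+t_{-i}A_{-i,k}e_{w_{-i}},\qquad k\ge-i,\quad0\le i<d.$$
By (4.1), for every linear form $\ell$,
$$c_0h\|\ell\|\le\max_i|\ell(X_0^i-X_0)|\le h\|\ell\|.\tag{4.4}$$
Put
$$\tau=\inf\{k\ge0:\ |\ell_j(X_k)-c_j|\le h\|\ell_jA_{0,k}\|\text{ for some }j\}.$$

On $\Omega_0$ and before time $\tau$, each twin lies strictly on the same side of every threshold as $X$. Up to time $\tau$ it is therefore the trajectory of (2.1) started from $X^i_{-i}$.

On $W_{-i}$, this starting point has law at most $M\mu$, and the later noise is independent of it. Off $\Gamma$, the relaxed solution is the same function of its starting point and the noise. So, for every measurable set $F$,
$$\begin{aligned}&P\Big(\Omega_0,\ \tau\ge k,\ (x,w_{(0,k]},\xi_{(0,k]})\in F\text{ for some }x\in\{X_0,X_0^0,\dots,X_0^{d-1}\}\Big)\\&\qquad\le(1+dM)\,P\big((X_0,w_{(0,k]},\xi_{(0,k]})\in F\big).\end{aligned}\tag{4.5}$$

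**Lemma 4.3.** $P(\Omega_0,\ \tau<\infty)\le C\varepsilon$.

*Proof.* Suppose that $\Omega_0$ occurs and $\tau=k$, and let $j$ be the corresponding threshold. Put $r=h\|\ell_jA_{0,k}\|>0$. Then $|\ell_j(X_k)-c_j|\le r$. By (4.4), some twin satisfies
$$c_0r\le|\ell_j(X_k^i-X_k)|\le r.$$
So at one of the points $X_k$, $X_k^i$, the value of $|\ell_j-c_j|$ lies in $[c_0r/2,\,2r]$. By (4.5), and then by stationarity,
$$\begin{aligned}P(\Omega_0,\tau<\infty)&\le(1+dM)\sum_j\sum_{k\ge0}P\Big(\frac{|\ell_j(X_k)-c_j|}{h\|\ell_jA_{0,k}\|}\in\Big[\frac{c_0}2,2\Big]\Big)\\&=(1+dM)\sum_jE\,\#\Big\{k\ge0:\frac{|\ell_j(X_0)-c_j|}{h\|\ell_jA_{-k,0}\|}\in\Big[\frac{c_0}2,2\Big]\Big\}.\end{aligned}$$
Since $\|\ell_jA_{-k-1,0}\|\le\varrho\|\ell_jA_{-k,0}\|$, the last set has at most $1+\log(4/c_0)/\log(1/\varrho)$ elements. It is empty unless $X_0$ is within $2h$ of the $j$th threshold. That event has probability at most $\gamma(2h)\le2\varepsilon$. ∎

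### 4.4. The verification of (SB)

Take a grid of cubes of side $C_2h$, shifted uniformly at random. The ball with centre $X_k$ and radius $\varrho^kh$ meets a face of the grid with probability at most $C\varrho^k/C_2$. So we can choose the constant $C_2$, and then a deterministic shift, such that with probability at least $\frac78$ none of these balls, $k\ge0$, meets a face.

Let $\Omega_1$ be the intersection of this event with $\Omega_0\cap\{\tau=\infty\}$. By Lemma 4.3, $P(\Omega_1)\ge\frac12$ for small $\varepsilon$. Define the symbols
$$u_k=(w_k,\ \text{the cube containing }X_{k-1}),\qquad s_k=(u_k,\xi_k).$$

On $\Omega_1$, the trajectory and all its twins generate the same symbols $s_1,s_2,\dots$. By (4.4), every hyperplane is at distance at least $c_0h/2$ from one of their $d+1$ positions at time $0$. Hence (4.5) shows that, for every $k\ge0$ and every hyperplane $\Pi'$ that is a function of $s_{(0,k]}$,
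$$P\big(\operatorname{dist}(X_0,\Pi')\ge c_0h/2\big)\ge c_*:=\frac1{2(1+dM)}.\tag{4.6}$$
By Fubini's theorem, $\Pi'$ may also depend on an independent random variable.

*Lower bound on information.* Choose a constant $m$ such that $\varrho^m$ times the diameter of a cube is less than $c_0h/4$. Fix $k\ge0$, and put $\mathbf s=s_{(-k,0]}$ and $\mathbf s'=s_{(-k-m,-k]}$. The block $\mathbf s'$ determines a point $\widetilde X$ with $\|\widetilde X-X_{-k}\|<c_0h/4$.

Pull the hyperplane $\Pi$ of Lemma 4.1 back to time $-k$. The result $\Pi_*$ is a function of $(\Pi,\mathbf s)$ and contains $X_{-k}$. So $\operatorname{dist}(\widetilde X,\Pi_*)<c_0h/4$ almost surely.

Now draw $\Pi'$ from the conditional law of $\Pi_*$ given $\mathbf s$, using independent randomness. By (4.6) and stationarity,
$$P\big(\operatorname{dist}(\widetilde X,\Pi')<c_0h/4\big)\le1-c_*.$$
Consequently,
$$\mathsf I(\mathbf s';\Pi\mid\mathbf s)\ge\mathsf D\big(\operatorname{law}(\mathbf s,\mathbf s',\Pi_*)\,\|\,\operatorname{law}(\mathbf s,\mathbf s',\Pi')\big)\ge-\log(1-c_*)\ge c_*.$$
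Summing over $k=0,m,2m,\dots$ gives, for multiples $L$ of $m$,
$$\mathsf I(s_{(-L,0]};\Pi)\ge c_*L/m.\tag{4.7}$$

*Upper bound on information.* By (4.2),
$$\begin{aligned}\mathsf I(s_{(-L,0]};\Pi)&\le\mathsf I(\xi_{(-L,0]};\Pi)+\mathsf H(u_{(-L,0]}\mid\xi_{(-L,0]})\\&\le2\mathsf H(u_{(-L,0]}\mid\xi_{(-L,0]})\le2\sum_{k=0}^{L-1}\mathsf H(u_1\mid s_{(-k,0]}).\end{aligned}$$
Since $\mathsf H(u_1)<\infty$, the summands converge to $\mathsf H(u_1\mid s_k,\ k\le0)$. By contraction, the infinite past determines $X_0$. It therefore determines $u_1$, except for the regime when $X_0\in\Gamma$. So this limit is at most $\mu(\Gamma)\log N\le J\varepsilon\log N$.

Comparing with (4.7) and letting $L\to\infty$, we find
$$c_*/m\le2J\varepsilon\log N.$$
The constants $c_*$ and $m$ do not depend on $\varepsilon$. Choosing $\varepsilon$ small, and then $\varepsilon_0$ as in Lemma 4.2, gives a contradiction. Thus (SB) holds, and Proposition 3.1 completes the proof. ∎

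## 5. The proof of Theorem 2.2

By Proposition 3.1, it suffices to verify (SB) for the shifted thresholds. We may assume $N\ge2$.

### 5.1. Sparse hits

**Lemma 5.1.** *Let $\varepsilon>0$ and let $L$ be sufficiently large. For every regime sequence and every $v\in\mathbb R^d$, at most $\varepsilon L$ times $n<L$ satisfy $\ell_jA_{0,n}v=1$ for some $j$.*

*Proof.* Call such a pair $(n,j)$ a hit. Fix a time $k$. Let $\mathcal A(T)$ be the set of vectors $v'$ such that $\ell_jA_{k,n}v'=1$ for all hits with $k\le n<k+T$. It is an affine subspace containing $A_{0,k}v$.

For given $T$, only finitely many such subspaces can occur. So $\mathcal A(T)$ contains a point of norm at most $R(T)$, where $R(T)$ does not depend on $k$, $v$ or the regimes. Starting from $T_0=0$, choose integers $T_i'\ge1$ and $T_{i+1}>T_i$ with
$$\varrho^{T_i'}R(T_i)\max_j\|\ell_j\|<1,\qquad T_{i+1}\ge2T_i'/\varepsilon.$$

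Among the nested subspaces $\mathcal A(T_0)\supset\dots\supset\mathcal A(T_{d+1})$, two consecutive ones coincide. Suppose $\mathc A(T_i)=\mathcal A(T_{i+1})$. Testing the equations on a point of norm at most $R(T_i)$ shows that there is no hit in $[k+T_i',k+T_{i+1})$.

Thus every $k\le L-T_{d+1}$ starts an interval of length at most $T_{d+1}$ in which the proportion of hitting times is at most $\varepsilon/2$. Concatenating such intervals proves the lemma for $L\ge2T_{d+1}/\varepsilon$. ∎

### 5.2. The number of itineraries

For a block of $L$ innovations, consider the following finite family of equations in $(x,t)$:
$$\ell_j(A_{\mathbf i}x+\zeta_{\mathbf i})=c_j+t,\qquad|\mathbf i|<L,\quad j\le J.\tag{5.1}$$
Each subfamily is solvable in $x$ for no $t$, for exactly one $t$, or for all $t$. In the last case, subtracting solutions for $t=1$ and $t=0$ gives a vector $v$ with $\ell_jA_{\mathbf i}v=1$ for all equations of the subfamily.

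Call $t_0$ *regular* if, for every $L$, it is almost surely not one of the single values from the second case. A non-regular point is an atom of one of countably many random variables. So there are only countably many non-regular points.

Fix a regular $t_0$, a number $\varepsilon>0$, and $L\ge1/\varepsilon$ as in Lemma 5.1. An unsolvable finite linear system cannot be satisfied with arbitrarily small error. Hence, for some $r>0$, the following holds with probability at least $1-N^{-L}$: every subfamily that some $(x,t_0)$ satisfies up to error $r$ is solvable for all $t$. Call a block with this property *good*.

Put $r'=r/(1+\max_j\|\ell_j\|)$ and $U=(t_0-r',t_0+r')$. Let $t$ range over $U$, and let the state at the start of a good block range over a ball with centre $x_*$ and radius $r'$. The possible itineraries form a tree.

A node $\mathbf i$ can branch only if, for some $j$, the point $(x_*,t_0)$ satisfies equation $(\mathbf i,j)$ of (5.1) up to error $r$. By Lemma 5.1, each path has at most $\varepsilon L$ branching nodes. So the tree has at most $N^{\varepsilon L}$ leaves.

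A bad block allows at most $N^L$ continuations. These bounds are independent for different blocks, and each has mean at most $N^{\varepsilon L}+1\le N^{2\varepsilon L}$.

Let $\mathcal N_n$ be the number of itineraries of length $n$ arising from $\|x\|\le n^2$ and $t\in U$. After $O(\log n)$ steps, the states with a given itinerary lie in a ball of radius $r'$. Therefore, for $n\ge2$,
$$E\mathcal N_n\le n^CN^{2\varepsilon n}.\tag{5.2}$$

### 5.3. The verification of (SB)

Let $\mathcal T_n$ be the random set of $t\in U$ for which some trajectory with $\|x\|\le n^2$ is within $\varrho^n$ of a threshold at time $n$. For a given itinerary, $X_n$ lies in a ball of radius $n^2\varrho^n$ that does not depend on $t$. So $\mathcal T_n$ meets at most $Cn^2\mathcal N_n$ intervals of the grid $\varrho^n\mathbb Z$.

By (5.2), at most $n^CN^{3\varepsilon n}$ grid intervals are met with probability greater than $N^{-\varepsilon n}$. If $t\in U$ belongs to such an interval for only finitely many $n$, then (SB) holds with $\theta=N^{-\varepsilon}$. The remaining points of $U$ form a set of Hausdorff dimension at most
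$$3\varepsilon\log N/\log(1/\varrho).$$

Countably many intervals $U$ cover the regular points. So the set of all $t$ for which (SB) fails obeys the same dimension bound. Since $\varepsilon$ is arbitrary, its dimension is zero. ∎

## 6. Exotic example

We construct a model with non-degenerate noise that satisfies Assumptions 2.1–2.3 and violates the MDP. It is built on the classical contracted rotation (see [16]).

Let $\rho=\sum_{k\ge1}3^{-k!}$, and define
$$z(\phi)=\sum_{k\ge1}2^{-k}\big(\lfloor\phi-(k-1)\rho\rfloor-\lfloor\phi-k\rho\rfloor\big).$$
This function is 1-periodic and takes values in $[0,1]$. On $[0,1)$ it equals $-\sum_k2^{-k-1}\lfloor\phi-k\rho\rfloor$, so it is strictly decreasing there. With $c=z(1-\rho)$, it satisfies
$$z(\phi+\rho)=g(z(\phi)),\qquad g(x)=\tfrac12x+\tfrac12\mathbf 1\{x\le c\}.$$

Let $\xi_n$ be uniform on $\{0,2,\dots,2K-2\}$, where $K\ge2$. Let $\hat x$ be the point of this set nearest to $x-\frac12$, taking the smaller one in case of a tie. The recursion
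$$X_n=g(X_{n-1}-\hat X_{n-1})+\xi_n$$
has the form (2.1), with $N=2K$ regimes of slope $\frac12$. If $\phi$ is uniform on $[0,1)$ and independent of the noise, then $X_n=z(\phi+n\rho)+\xi_n$ is a stationary ergodic solution.

Put $H(x)=1$ if $x-\hat x\le z(\frac12)$, and $H(x)=-1$ otherwise. Then $H(X_n)=1$ exactly when the fractional part of $\phi+n\rho$ is at least $\frac12$. In particular, $H$ is centred.

Let $q=3^{k!}$ and $n=q^{k-2}$, with $k\ge3$. There is a reduced fraction $a/q$ with $|\rho-a/q|\le q^{-k}$. With probability at least $1-4/q$, the point $\phi$ is farther than $q^{-2}$ from $\frac1{2q}\mathbb Z$. On this event, the first $n$ values of $H$ are the same as for the rotation by $a/q$.

Since $q$ is odd, each period contributes the same odd integer. Hence
$$P\big(|S_n|\ge n^{1-1/(k-2)}\big)\ge1-4/q.$$
So $(S_n^\alpha)$ is not even tight, for any $\alpha<1$.

The atoms here have mass $2/N$. Thus the constant $\varepsilon_0$ in Theorem 2.1 cannot be universal. Adding the jump points of $H$ to the list of thresholds shows that the exceptional set in Theorem 2.2 can be nonempty.

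## Appendix A. Facts on entropy

We use the following standard facts on Polish spaces (see [8], [10]).

1. Relative entropy is jointly convex and jointly lower semicontinuous for weak convergence. It does not increase under measurable maps. Relative entropy, entropy and mutual information satisfy the chain rule.
2. $\|Q-Q'\|_{\rm tv}^2\le2\mathsf D(Q\|Q')$ (Pinsker's inequality), and $E_QF\le\mathsf D(Q\|Q')+\log E_{Q'}e^F$ for $F\ge0$ (the entropy inequality).
3. If $u$ takes values in a set of $m$ elements, then
$$\mathsf H(u\mid\xi)=\log m-\mathsf D\big(\operatorname{law}(u,\xi)\,\|\,\text{uniform}\otimes\operatorname{law}\xi\big).$$
So $\mathsf H(u\mid\xi)$ is concave and upper semicontinuous in the joint law.
4. If $u$ is discrete, $\mathsf H(u)<\infty$ and $\mathscr F_n\uparrow\mathscr F$, then $\mathsf H(u\mid\mathscr F_n)\downarrow\mathsf H(u\mid\mathscr F)$. The grid cube containing an integrable random vector has finite entropy.
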